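# Wasserstein GANs Can Do Without Nash Equilibria Only Below Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) need not have Nash equilibria. The usual response is that a sufficiently fast discriminator should still stabilize the best generator, and the proximal equilibrium of Farnia and Ozdaglar was designed to describe such solutions. We determine when this holds for the Wasserstein GAN with all 1-Lipschitz discriminators, an arbitrary finite training set, and a smooth generator with positive density. The answer depends on the order $s$ of the Sobolev norm that measures the discriminator's moves, and it changes at $s=1/2$. Below $1/2$, every nondegenerate minimizer of the Wasserstein distance is a local proximal equilibrium, and proximal training with constant stepsizes converges to stationarity from any initialization. From $1/2$ on, every proximal equilibrium satisfies the second-order Nash condition. For $1/2\le s\le1$, and for kernel discriminators with $s>d/2$ in dimension $d$, so does almost every limit of training under arbitrarily small perturbations, whatever the learning-rate ratio. Near a nondegenerate minimizer that violates the condition, we find the exact order of the long-run error at ratio $\kappa$. It is zero for $s<1/2$, $\exp(-\Theta(1/\kappa))$ for $s=1/2$, and $\Theta(\kappa^{1/(2s-1)})$ for $1/2<s\le1$.

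## 1 Introduction

The Wasserstein GAN (WGAN) [1] trains a generator $G_\theta$ against the set $\mathcal D$ of 1-Lipschitz discriminators through the problem

$$\min_\theta\ \max_{D\in\mathcal D}\ V(\theta,D),\qquad V(\theta,D)=\mathbb E[D(X)]-\mathbb E[D(G_\theta(Z))].\tag{1.1}$$

The inner maximum is the Wasserstein distance $W(\theta)$ between the data and the model. Farnia and Ozdaglar [2] showed that this game can lack Nash equilibria when the generator cannot reproduce the data. They proposed a weaker notion, which lets the discriminator answer a deviation at a quadratic price. A pair $(\theta^*,D^*)$ is a *$\lambda$-proximal equilibrium* if $D^*$ maximizes $V(\theta^*,\cdot)$ and

$$V(\theta^*,D^*)\le\sup_{D\in\mathcal D}\Big\{V(\theta,D)-\frac\lambda2\|D-D^*\|^2\Big\}\tag{1.2}$$

for every $\theta$. We call it *local* if (1.2) holds near $\theta^*$. They also proposed *proximal training*:

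$$\begin{aligned}D_{k+1}&=\arg\max_{D\in\mathcal D}\Big\{V(\theta_k,D)-\frac\lambda2\|D-D_k\|^2\Big\},\\ \theta_{k+1}&=\theta_k-\gamma\nabla_\theta V(\theta_k,D_{k+1})+\xi_k.\end{aligned}\tag{1.3}$$

The discriminator's learning rate is $1/\lambda$, so the ratio of the two rates is $\kappa=\gamma\lambda$.

We have added perturbations $\xi_k$ to rule out exceptional runs, such as one started at a fixed point. We always assume $|\xi_k|\le\bar\xi_k$ for a deterministic sequence with $\sum_k\bar\xi_k\le1$. Training is *perturbed* if the $\xi_k$ are independent and have densities. They may be arbitrarily small and decay arbitrarily fast. Our convergence results also allow $\xi_k=0$.

Both proposals rest on the expectation that a responsive discriminator makes the Nash condition unnecessary. For smooth finite-dimensional games this is a theorem: a strict local minimax point is stable for all sufficiently small $\kappa$ [3]. For the game (1.1) we find the following:

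> *The discriminator can stabilize a solution that violates the second-order Nash condition only if its norm charges for less than half a derivative.*

The table summarizes our results at a nondegenerate minimizer $\theta^*$ of $W$ that violates this condition. The norm used in [2] has order $s=1$.

| Order of the norm | Local proximal equilibrium for some $\lambda>0$ | $\limsup_k\lvert\theta_k-\theta^*\rvert$ from a nearby start |
|---|---|---|
| $0\le s<1/2$ | yes | $0$ |
| $s=1/2$ | no | $\exp(-\Theta(1/\kappa))$ |
| $1/2<s\le1$ | no | $\Theta(\kappa^{1/(2s-1)})$ |

The threshold has a geometric source. An optimal discriminator is a maximum of cones, and it follows the generator by shifting the creases between them. To first order this change is a step function, and step functions belong to $H^s$ only for $s<1/2$. Our main technical result shows that the difference of any two slowly moving discriminators that face nearby generators is close to a step function. This lets us analyze the nonsmooth dynamics without linearizing the discriminator update.

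## 2 Related Work

The WGAN existence theorem in [2] assumes that a family of rescaled optimal gradients is convex and that transport displacements are bounded below. No convergence theorem for (1.3) is given there. Proximal equilibria were later used to monitor training [4].

For smooth finite-dimensional games, [5] relates local minimax points to gradient descent-ascent as $\kappa\to0$, and [3, 6] show that a fixed positive $\kappa$ suffices. Theorem 2 below shows that this conclusion fails for (1.1). For smooth nonconvex–concave problems, [7] obtains $\epsilon$-stationarity in $O(\epsilon^{-6})$ iterations with a ratio that vanishes with $\epsilon$, and in $O(\epsilon^{-2})$ iterations under strong concavity. Convergence for GANs based on regularized optimal transport is proved in [8]. Theorem 3 gives the $O(\epsilon^{-2})$ rate for the unregularized objective, which is linear in $D$.

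Examples of non-convergent WGANs appear in [9, 10], and [11] separates optimal from first-order discriminators in a Gaussian mixture model. Those results concern particular realizable problems, which have Nash equilibria. Our obstruction concerns non-realizable problems and general generators.

The proofs draw on several known ideas. The lattice structure of the Kantorovich dual underlies comparison principles in optimal transport [12]. The first step of Lemma 2 is a version of the strong concavity of the semi-discrete dual [13]. Lemma 3 quantifies the fact that integer-valued $H^{1/2}$ functions are constant [14]. Lemma 5 uses the invariant-cone argument of stable manifold theory, on which saddle-avoidance results such as [15] rest.

## 3 An Initial Example on Proximal Equilibrium

We begin with the WGAN used in [2] to show that Nash equilibria can fail to exist. The data are $X\sim\mathcal N(0,\sigma^2)$ with $\sigma>1$, and the generator is $G(z)=wz+u$ with $|w|\le1$ and $Z\sim\mathcal N(0,1)$. We use the norm of [2], namely $\|D\|^2=\mathbb E[D'(X)^2]$.

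**Proposition 1.** *This game has no $\lambda$-proximal equilibrium for any $\lambda>0$. If $w$ is fixed at its optimal value $1$ and only $u$ is trained, then for every $\gamma,\lambda>0$ and every initialization, the iterates $u_k$ of perturbed proximal training almost surely fail to converge.*

*Proof.* See Appendix A.3.

At the optimum, the discriminator is $|x|$. A shift by $u$ gains the generator order $u^2$. To cancel that gain the discriminator must move its crease by order $|u|$, which costs order $\lambda|u|$. The proposition does not contradict [2, Theorem 3], because the transport displacement vanishes at $x=0$.

## 4 Review of the Wasserstein GAN Game

### 4.1 Data and generators

To avoid boundary terms, we work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with its distance $\rho$. The training distribution is $\sum_{i=1}^nw_i\delta_{x_i}$, with distinct points and positive weights. The generator has parameter $\theta\in\mathbb R^p$ and output density $q_\theta$, so that

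$$V(\theta,D)=\sum_iw_iD(x_i)-\int Dq_\theta .$$

**Standing assumption.** The map $\theta\mapsto q_\theta\in L^\infty(\mathbb T)$ is $C^2$. Its first two derivatives, as well as $q_\theta$ and $1/q_\theta$, are uniformly bounded.

An example is a smooth network with bounded weights and Gaussian output noise, read modulo $1$. The weight bounds can be imposed by a smooth reparameterization. No convexity in $\theta$ is assumed.

We identify discriminators that differ by a constant. Lemma 2 shows that the optimal discriminator $D_\theta$ is unique and that $W$ has a Lipschitz gradient. Write

$$\Gamma(\theta,D)=W(\theta)-V(\theta,D),\qquad A(\theta)=\nabla^2_\theta V(\theta,D)\big|_{D=D_\theta}.$$

**Definition 1.** A stationary point $\theta^*$ of $W$ is a *second-order Nash point* if $A(\theta^*)\succeq0$. It is a *nondegenerate minimizer* if $\langle\nabla W(\theta),\theta-\theta^*\rangle\ge m|\theta-\theta^*|^2$ near $\theta^*$ for some $m>0$.

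Every local Nash equilibrium gives a second-order Nash point. A nondegenerate minimizer need not be one.

### 4.2 Discriminator norms

For $s\ge0$, set $\|h\|_s^2=\sum_{j\in\mathbb Z^d\setminus\{0\}}|2\pi j|^{2s}|\hat h(j)|^2$. A *norm of order $s$* is any Hilbert norm $\|\cdot\|$ equivalent to $\|\cdot\|_s$, taken to be infinite outside $H^s$. Training starts from $D_0\in\mathcal D\cap H^s$. There are three main examples.

- The variance of $h$ gives order $0$.
- The Sobolev norm $\|h\|^2=\mathbb E_{P_X}|\nabla h|^2$ of [2] gives order $1$ when the population $P_X$ has a density bounded above and below. We keep the expectation, since its sample average is undefined for general Lipschitz functions.
- For $s>d/2$, the space has a reproducing kernel. The discriminator step is then kernel gradient ascent followed by projection onto $\mathcal D$. Kernel ascent is a standard model for wide discriminators [16].

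Throughout, $c,C>0$ may depend on the training set, the generator family, the norm, and the point $\theta^*$ under discussion. They do not depend on $\gamma$, $\lambda$ or the iteration. Our results concern the full class $\mathcal D$, and make no claim about discriminator networks of fixed width.

## 5 Existence of Proximal Equilibrium Solutions

The first theorem identifies the norms for which proximal equilibrium removes the second-order Nash condition.

**Theorem 1.** *Consider a norm of order $s$.*

*(a) Let $s<1/2$ and $\Theta^*=\{\theta:q_\theta=q_{\theta^*}\}$. Suppose that*
$$W(\theta)-W(\theta^*)\ge m\min\{1,\operatorname{dist}(\theta,\Theta^*)^2\}$$
*on a set $U$. Then $(\theta^*,D_{\theta^*})$ satisfies (1.2) on $U$ for all $\lambda\le cm$. In particular, every nondegenerate minimizer is a local proximal equilibrium for small $\lambda$.*

*(b) Let $s\ge1/2$ and $\lambda>0$. Then every local $\lambda$-proximal equilibrium is a second-order Nash point.*

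*Proof.* See Appendix A.4.

## 6 Limits of Proximal Training

The same restriction governs the points that training can reach. We say that training *converges* if $\theta_k$ converges and $D_k$ converges uniformly modulo constants.

**Theorem 2.** *Let $1/2\le s\le1$ or $s>d/2$. Fix any $\gamma,\lambda>0$ and any initialization. Almost surely, perturbed proximal training either fails to converge or converges to a pair $(\theta^*,D_{\theta^*})$ in which $\theta^*$ is a second-order Nash point.*

*Proof.* See Appendix A.5.

The proof composes Sobolev functions with nonlinear maps, and for this reason it leaves the range $1<s\le d/2$ open. The next proposition shows how restrictive the conclusion is.

**Proposition 2.** *Suppose the generator outputs $g_\vartheta(Z)+\sigma Z'+u$ modulo $1$, where $Z,Z'$ are independent standard Gaussian vectors and the bias $u\in\mathbb R^d$ is trained.*

*(a) If $\sigma$ is also trained, through a coordinate with nonzero derivative, then all rows of $A$ indexed by $u$ vanish at every second-order Nash point.*

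*(b) Let $d\ge2$, let $\sigma$ be fixed, and let every $g_\vartheta$ be $L\sigma$-Lipschitz. There are $w_0>0$, depending on $d$ and $L$, and $\sigma_0>0$, depending also on the training set, such that no second-order Nash point exists when $\max_iw_i\le w_0$ and $\sigma\le\sigma_0$.*

*Proof.* See Appendix A.6.

Part (b) treats a generator that is too narrow for its data, as in Section 3, but it allows any architecture. For these games and the norms of Theorem 2, no local proximal equilibrium exists, and perturbed training almost surely fails to converge at every choice of constant learning rates.

## 7 Convergence Rate and Long-Run Error

For $0\le s\le1$, define

$$F_s(\kappa)=\begin{cases}0,&s<1/2,\\ \exp(-1/\kappa),&s=1/2,\\ \kappa^{1/(2s-1)},&s>1/2.\end{cases}$$

**Theorem 3.** *Let $0\le s\le1$ and $\gamma,\kappa\le c$. For every initialization and every $K\ge1$,*

$$\frac1K\sum_{k<K}\Big(|\nabla W(\theta_k)|^2+\Gamma(\theta_k,D_k)\Big)\le\frac C{\gamma K}+CF_s(C\kappa)^2.$$

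*In particular, if $s<1/2$, then $\nabla W(\theta_k)\to0$ and $\Gamma(\theta_k,D_k)\to0$.*

*Proof.* See Appendix A.7.

Thus a penalty on the discriminator's values, in place of its gradients, gives an $\epsilon$-stationary point of $W$ in $O(\epsilon^{-2})$ iterations. Each iteration uses one proximal step, and the learning rates do not depend on $\epsilon$. For $s\ge1/2$, the next theorem shows that $F_s$ is the true scale of the error.

**Theorem 4.** *Let $0\le s\le1$, and let $\theta^*$ be a stationary point of $W$.*

*(a) Suppose $\theta^*$ is a nondegenerate minimizer. If $\gamma$, $\kappa$, $|\theta_0-\theta^*|$, $\Gamma(\theta_0,D_0)$ and $\sum_k\bar\xi_k$ are at most $c$, then*
$$\limsup_k|\theta_k-\theta^*|\le CF_s(C\kappa).$$

*(b) Suppose $\theta^*$ is not a second-order Nash point. If $\gamma,\kappa\le1$, then from every initialization perturbed training almost surely satisfies*
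$$\limsup_k|\theta_k-\theta^*|\ge F_s(c\kappa).$$

*Proof.* See Appendix A.8.

When both parts apply, the norm of [2] leaves an error of order exactly $\gamma\lambda$.

**Remark 1.** Both parts can apply to the same point. On the circle, take the data $\frac12(\delta_0+\delta_{1/2})$ and $q_\theta(y)=q(y-\theta)$, where $q(y)=1+\frac12\sin2\pi y-\frac1{10}\cos4\pi y$. Then $W'(0)=0$, $W''(0)=6/55$ and $A(0)=-4/5$. Appendix A.8 gives the computation.

## Appendix A: Proofs

### A.1 Lemmas on the optimality gap

Let $|h|_1=\min_{a\in\mathbb R}\int|h-a|$, so that $|h|_1\le C\|h\|$. The function $V(\theta,\cdot)$ is linear and vanishes on constants. The standing assumption therefore gives

$$\begin{gathered}|V(\theta,h)-V(\theta',h)|\le C|\theta-\theta'|\,|h|_1,\\ |\nabla_\theta V(\theta,h)|+|\nabla^2_\theta V(\theta,h)|\le C|h|_1.\end{gathered}\tag{A.1}$$

For $0<s<1$, Parseval's identity gives

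$$\|h\|_s^2=c_{d,s}\int_{\mathbb R^d}\|h(\cdot+z)-h\|_{L^2}^2\,|z|^{-d-2s}\,dz.\tag{A.2}$$

Hence $\|\psi(h)\|_s\le\|h\|_s$ for 1-Lipschitz $\psi$. This also holds for $s=0$ and $s=1$.

For $0\le s\le1$ and $t>0$, put

$$\chi(t)=\begin{cases}1,&s<1/2,\\ 1/\log(e+1/t),&s=1/2,\\ t^{2s-1},&s>1/2,\end{cases}\qquad\omega(t)=\frac{t^2}{\chi(t)},$$

and extend both functions continuously to $t=0$. Both are nondecreasing. For $a\ge1$ they satisfy $\chi(at)\le a\chi(t)$ and $\omega(at)\le a^2\omega(t)$.

Call $\varphi:\mathbb R\to\mathbb R$ a *ramp* if it is nondecreasing and 1-Lipschitz. Every 1-Lipschitz $\psi$ is the difference of the ramps $(\mathrm{id}\pm\psi)/2$. Write $S_h=\{h(x_1),\dots,h(x_n)\}$. Until uniqueness is proved, $D_\theta$ denotes any maximizer, which exists by the Arzelà–Ascoli theorem.

**Lemma 1.** *Let $D,D'\in\mathcal D$ and $h=D-D'$. For every ramp $\varphi$, both $D'+\varphi(h)$ and $D-\varphi(h)$ belong to $\mathcal D$. If $D'=D_\theta$, then for every 1-Lipschitz $\psi$,*

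$$|V(\theta,\psi(h))|\le\Gamma(\theta,D),\qquad\text{and}\qquad\int\operatorname{dist}(h,S_h)\le C\,\Gamma(\theta,D).\tag{A.3}$$

*Proof.* The map $(a,b)\mapsto b+\varphi(a-b)$ is nondecreasing in each argument and commutes with adding a constant to both. It is therefore 1-Lipschitz for the maximum norm, so $D'+\varphi(h)\in\mathcal D$. Applying this to the ramp $\mathrm{id}-\varphi$ gives $D-\varphi(h)\in\mathcal D$.

If $D'$ is optimal, both numbers $V(\theta,(h\pm\psi(h))/2)$ are nonpositive. Their sum is $-\Gamma(\theta,D)$, which bounds their difference as claimed. For the last inequality, take $\psi=\operatorname{dist}(\cdot,S_h)$ and use $q_\theta\ge c$. ∎

**Lemma 2.** *Let $D\in\mathcal D$ and $t=\sqrt{\Gamma(\theta,D)}$. For $0\le s\le1$,*

$$|D-D_\theta|_1\le Ct,\qquad\|D-D_\theta\|^2\le C\omega(t).\tag{A.4}$$

*Consequently $D_\theta$ is unique, $\nabla W(\theta)=\nabla_\theta V(\theta,D_\theta)$ is Lipschitz, and*

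$$\sqrt{\Gamma(\theta',D)}\le\sqrt{\Gamma(\theta,D)}+C|\theta-\theta'|.\tag{A.5}$$

*Proof.* Let $h=D-D_\theta$, normalized by $h(x_1)=0$.

**Step 1: values at the data.** We show that $\max_i|h(x_i)|\le Ct$. Let $(a,a+\ell)$ be a gap between consecutive points of $S_h$, and let $w=\min_iw_i$. It suffices to prove $\ell\le Ct$. Since $\ell\le C$, we may assume $t^2\le w\ell/8$.

Apply (A.3) to $\psi(y)=\min\{(a+\ell/4-y)_+,\ell/4\}$. It shows that $\{h<a+\ell/4\}$ has $q_\theta$-mass at least $w-4t^2/\ell\ge w/2$. The same holds for $\{h>a+3\ell/4\}$ by symmetry. Both sets thus have Lebesgue measure at least $c$.

Let $u$ be $h$ truncated to $[a+\ell/4,a+3\ell/4]$. The $L^1$ Poincaré inequality, the bound $|\nabla h|\le2$, and (A.3) give

$$c\ell\le|u|_1\le C\int|\nabla u|\le C\operatorname{Leb}\{a+\ell/4<h<a+3\ell/4\}\le Ct^2/\ell.$$

**Step 2: a decomposition.** Let $\bar D(y)=\max_i\{D(x_i)-\rho(y,x_i)\}$. Then $\bar D\in\mathcal D$ and $\bar D\le D$, with equality at the data. Set $h_+=D-\bar D\ge0$. From $V(\theta,\bar D)\le W(\theta)$ we get $\int h_+\le Ct^2$.

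Applied to $D_\theta$, this shows that $D_\theta=\bar D_\theta$. By Step 1, the function $h_0=\bar D-D_\theta$ then satisfies $\|h_0\|_\infty\le Ct$. Since $h=h_0+h_+$ and $t\le C$, the first bound in (A.4) follows.

**Step 3: the gradient of $h_0$.** On the unit cube, $h_0$ is a difference of two maxima of at most $3^dn$ Euclidean cones. Its restrictions to coordinate segments lie in one semialgebraic family, parameterized by the cone heights and the segment. Functions of one variable in such a family have a uniformly bounded number of monotonicity intervals [17, Chapter 3]. Hence $\int|\nabla h_0|\le C\|h_0\|_\infty\le Ct$.

**Step 4: the gradient of $h_+$.** Lift the functions to $\mathbb R^d$ and fix a lift of each $x_i$. Let

$$\Omega_i=\{y:\bar D(y)=D(x_i)-|y-x_i|\}.$$

This set lies in the unit cube centered at $x_i$. It is star-shaped about $x_i$ because $\bar D$ is 1-Lipschitz. The projections of the $\Omega_i$ cover $\mathbb T$. In polar coordinates $y=x_i+rv$, almost everywhere on $\Omega_i$ we have $\nabla\bar D=-v$, and so

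$$|\nabla h_+|^2\le2-2\nabla D\cdot\nabla\bar D=2\partial_rh_+.$$

Let $R(v)$ be the length of the ray in direction $v$, and let $b(v)$ be the value of $h_+$ at its end. Along the ray, $h_+$ is 2-Lipschitz and starts at zero. Thus $b\le2R$, and $h_+\ge b/2$ on $[R-b/4,R]\subset[R/2,R]$. By Cauchy–Schwarz,

$$\int_{\Omega_i}|\nabla h_+|^2\le2\int bR^{d-1}dv\le C\Big(\int b^2R^{d-1}dv\Big)^{1/2}\le C\Big(\int_{\Omega_i}h_+\Big)^{1/2}\le Ct.$$

Together with Step 3 and $|\nabla h_0|\le2$, this gives $\int|\nabla h|^2\le Ct$. That is (A.4) for $s=1$.

**Step 5: other orders.** We have

$$\begin{aligned}\|h_0(\cdot+z)-h_0\|_{L^2}^2&\le2\|h_0\|_\infty|z|\int|\nabla h_0|\le C|z|t^2,\\ \|h_+(\cdot+z)-h_+\|_{L^2}^2&\le4|z|\int h_+\le C|z|t^2.\end{aligned}$$

With Step 4 and periodicity, these bounds yield

$$\|h(\cdot+z)-h\|_{L^2}^2\le C\min\{|z|^2t,\ |z|t^2,\ t^2\}.$$

Averaging over $z\in\mathbb T$ settles $s=0$. For $0<s<1$, split (A.2) at $|z|=t$ and at a constant $C_0\ge t$. The result is at most

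$$C\Big(t^{3-2s}+t^2\int_t^{C_0}r^{-2s}dr+t^2\Big)\le C\omega(t).$$

**Step 6: consequences.** Uniqueness is the case $t=0$. By (A.1) and (A.4),

$$\Gamma(\theta',D_\theta)+\Gamma(\theta,D_{\theta'})\le C|\theta-\theta'|\,|D_\theta-D_{\theta'}|_1\le C|\theta-\theta'|\sqrt{\Gamma(\theta',D_\theta)}.$$

Hence $\Gamma(\theta',D_\theta)\le C|\theta-\theta'|^2$ and $|D_\theta-D_{\theta'}|_1\le C|\theta-\theta'|$. The first bound gives the formula for $\nabla W$, and the second gives its Lipschitz continuity. Finally,

$$\begin{aligned}\Gamma(\theta',D)&=\Gamma(\theta,D)+V(\theta,h)-V(\theta',h)+\Gamma(\theta',D_\theta)\\&\le t^2+Ct|\theta-\theta'|+C|\theta-\theta'|^2,\end{aligned}$$

which proves (A.5). ∎

**Lemma 3.** *Let $1/2\le s\le1$ and $h\in H^s$. Suppose that $\int\operatorname{dist}(h,S)\le\tau|h|_1$ for a set $S$ of at most $n$ real numbers. Then $|h|_1^2\le C\chi(\tau)\|h\|_s^2$.*

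*Proof.* We may assume that $h$ is nonconstant and $0<\tau\le1/(64n)$. Larger $\tau$ is trivial, and $\tau=0$ follows by taking a limit.

Let $g$ be $h$ rounded to a nearest point of $S$. Then $|g|_1\ge|h|_1/2$, and

$$|g|_1=\int_{\mathbb R}\min\big(\operatorname{Leb}\{g>y\},\operatorname{Leb}\{g\le y\}\big)\,dy.$$

So $S$ has a gap $(a,a+\ell)$ with $\ell m\ge|h|_1/(2n)$, where $E=\{g>a\}$ and $m=\min(\operatorname{Leb}E,1-\operatorname{Leb}E)$.

Let $u$ be $h$ truncated to the middle half of this gap. Then $u=a+\ell/4+(\ell/2)\mathbf 1_E$ outside the set $\{|h-g|>\ell/4\}$. That set has measure at most $4\tau|h|_1/\ell\le8n\tau m$.

For an integer $N\ge1$, let $z$ be uniform on $[0,1/N]^d$. Since $Nz$ is uniform on $\mathbb T$, we have $\mathbb E\operatorname{Leb}(E\triangle(E-Nz))\ge m$. The triangle inequality then gives $\mathbb E\operatorname{Leb}(E\triangle(E-z))\ge m/N$. For $N\le1/(32n\tau)$, it follows that

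$$I_N:=\mathbb E\|u(\cdot+z)-u\|_{L^2}^2\ge\frac{\ell^2}4\Big(\frac mN-16n\tau m\Big)\ge\frac{\ell^2m}{8N}\ge\frac{c|h|_1^2}N.$$

On the other hand, $I_N\le C\sum_j\min(1,|j|^2/N^2)|\hat u(j)|^2$.

If $s>1/2$, this is at most $CN^{-2s}\|h\|_s^2$, and we take the largest admissible $N$. If $s=1/2$, we sum $NI_N$ over the admissible powers of two. Since $\sum_{N\text{ dyadic}}N\min(1,|j|^2/N^2)\le C|j|$, we obtain $|h|_1^2\log(1/\tau)\le C\|h\|_{1/2}^2$. ∎

### A.2 Lemmas on the training dynamics

The discriminator step has a unique solution, by compactness of $\mathcal D$ and by lower semicontinuity and strict convexity of the squared norm. For all $D\in\mathcal D\cap H^s$ it satisfies

$$\begin{aligned}V(\theta_k,D-D_{k+1})&\le\lambda\langle D_{k+1}-D_k,\,D-D_{k+1}\rangle\\&\le\frac\lambda2\big(\|D_k-D\|^2-\|D_{k+1}-D\|^2\big).\end{aligned}\tag{A.6}$$

Call $D\in\mathcal D\cap H^s$ *$\eta$-optimal for $\theta$* if $V(\theta,D'-D)\le\eta\|D'-D\|$ for all $D'\in\mathcal D\cap H^s$. Let $\eta_k=\lambda\|D_{k+1}-D_k\|$. By (A.6), $D_{k+1}$ is $\eta_k$-optimal for $\theta_k$, and

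$$\eta_k^2/\lambda\le V(\theta_k,D_{k+1}-D_k).\tag{A.7}$$

Write $\varepsilon(h)=|h|_1/\|h\|$, with $\varepsilon(0)=0$. Suppose proximal steps from $(\theta,D)$ and $(\theta',D')$ produce discriminators whose difference is $h$. Adding the two variational inequalities and using (A.1) gives

$$\lambda\|h\|\le\lambda\|D-D'\|+C|\theta-\theta'|\,\varepsilon(h).\tag{A.8}$$

In particular, the training map is continuous. The ratio $\varepsilon(h)$ measures how strongly the players interact. The next lemma shows that it is small whenever the discriminators move slowly.

**Lemma 4.** *Let $1/2\le s\le1$. Suppose $D\ne D'$ are $\eta$-optimal for $\theta$ and $\theta'$, respectively. Then $\varepsilon=\varepsilon(D-D')$ satisfies*

$$\varepsilon^2\le C\chi\big(\eta/\varepsilon+|\theta-\theta'|\big).$$

*Proof.* Let $h=D-D'$, and let $\varphi$ be a ramp. Testing with the two functions from Lemma 1 gives

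$$V(\theta,\varphi(h))\ge-\eta\|\varphi(h)\|,\qquad V(\theta',\varphi(h))\le\eta\|\varphi(h)\|.\tag{A.9}$$

By (A.1), it follows that $|V(\theta,\varphi(h))|\le C\eta\|h\|+C|\theta-\theta'|\,|h|_1$. Writing $\operatorname{dist}(\cdot,S_h)$ as a difference of ramps, we obtain

$$\int\operatorname{dist}(h,S_h)\le C\big(\eta/\varepsilon+|\theta-\theta'|\big)|h|_1.$$

Now apply Lemma 3. ∎

**Lemma 5.** *Suppose $A=A(\theta^*)$ has an eigenvalue $-\alpha<0$, and fix $\bar\gamma>0$. There is $\delta\in(0,1)$ such that the following holds for all $\gamma\le\bar\gamma$ and $\lambda>0$. Let $\mathcal S$ be a set of pairs such that all $(\theta,D),(\theta',D')\in\mathcal S$ satisfy*

$$|\theta-\theta^*|\le\delta,\qquad|D-D_{\theta^*}|_1\le\delta,\qquad|D-D'|_1\le\delta\sqrt\kappa\,\|D-D'\|.$$

*Then, under perturbed training, almost surely $(\theta_k,D_{k+1})\notin\mathcal S$ for infinitely many $k$.*

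*Proof.* We may take $\mathcal S$ closed. Fix $K\ge1$ and all perturbations except $\xi_{K-1}$. This fixes $D_K$, while $\theta_K$ is a translate of $\xi_{K-1}$. By Fubini's theorem and a union over $K$, it suffices to show that the closed set

$$B=\{\theta_K:(\theta_k,D_{k+1})\in\mathcal S\text{ for all }k\ge K\}$$

has Lebesgue measure zero.

Take two runs starting in $B$, and set $z_k=\theta_k-\theta_k'$ and $y_k=\sqrt\kappa\,\|D_k-D_k'\|$. Then $y_K=0$. Since $\kappa/\lambda=\gamma$, (A.8) gives

$$y_{k+1}\le y_k+C\gamma\delta|z_k|.$$

Let $\delta'$ denote quantities that tend to zero with $\delta$, uniformly in $\gamma\le\bar\gamma$ and $\lambda$. By (A.1) and continuity, $\nabla_\theta^2V(\cdot,D_{k+1})$ is within $\delta'$ of $A$ on the segment from $\theta_k$ to $\theta_k'$. Therefore

$$|z_{k+1}-(I-\gamma A)z_k|\le\gamma\big(\delta'|z_k|+C\delta y_{k+1}\big)\le\gamma\delta'(|z_k|+y_k).$$

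Put $\beta=\alpha/(3p+3)$, and divide $[1,1+\gamma\alpha]$ into $p+1$ equal intervals. The interior $(\Lambda,\Lambda+3\gamma\beta)$ of one of them contains no absolute value of an eigenvalue of $I-\gamma A$. Let $P$ be the orthogonal projection onto the eigenvectors whose eigenvalues have absolute value at least $\Lambda+3\gamma\beta$. Then $P\ne0$ and $\Lambda\ge1$.

With $U_k=|Pz_k|$ and $Y_k=|(I-P)z_k|+y_k$, we have

$$\begin{aligned}U_{k+1}&\ge(\Lambda+3\gamma\beta)U_k-\gamma\delta'(U_k+Y_k),\\ Y_{k+1}&\le\Lambda Y_k+\gamma\delta'(U_k+Y_k).\end{aligned}$$

Choose $\delta$ so that $2\delta'\le\beta$. Then $Y_k\le U_k$ implies both $Y_{k+1}\le U_{k+1}$ and $U_{k+1}\ge(1+2\gamma\beta)U_k$.

If $z_K$ were a nonzero vector in the range of $P$, then $U_k$ would be unbounded, contradicting $|z_k|\le2\delta$. So $B$ meets each translate of that range in at most one point, and hence has measure zero. ∎

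### A.3 Proof of Proposition 1

Let $\Phi$ be the standard normal distribution function, and let $p_X$ be the data density. The Wasserstein distance is $\mathbb E|(\sigma-|w|)Z-u|$, which is minimized exactly at $|w|=1$, $u=0$. By (1.2), a proximal equilibrium must minimize this distance. By symmetry we take $w=1$. Then

$$V(u,D)=\int\Delta_uD',\qquad\Delta_u(x)=\Phi(x-u)-\Phi(x/\sigma).$$

The function $\Delta_u$ has the sign of $x-x_u$, where $x_u=u\sigma/(\sigma-1)$. The optimal discriminator is therefore $|x-x_u|$, and $W'(u)=2\Phi(u/(\sigma-1))-1$.

**No equilibrium.** For $D^*=|x|$, we have $V(u,D^*)=W(0)-u^2/\sqrt{2\pi}+O(u^4)$. The supremum in (1.2) can be taken pointwise over $D'(x)\in[-1,1]$. Changing the slope helps only on the interval $J$ between $0$ and $x_u$, and the total gain is at most

$$\int_J\frac{\Delta_u^2}{2\lambda p_X}=O(|u|^3/\lambda).$$

Thus (1.2) fails for small $u\ne0$.

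**No convergence.** The slope $D_{k+1}'$ equals $D_k'+\Delta_{u_k}/(\lambda p_X)$ clipped to $[-1,1]$. Suppose $u_k\to u$. On each compact set avoiding $x_u$, the slope then equals $\operatorname{sign}(x-x_u)$ for all large $k$. Hence the generator's gradient tends to $W'(u)$, which forces $u=0$.

For this game, replace $|h|_1$ by $\int|h'|p_X$. Since $\sigma>1$, the bounds (A.1) hold for $|u|\le1$, so the proof of Lemma 5 applies unchanged. Also, $A(0)=-\sqrt{2/\pi}<0$.

Let $\mathcal S$ consist of the pairs with $|u|\le\tau$ and $D'(x)=\operatorname{sign}x$ on $\{\tau\le|x|\le1/\tau\}$. Let $m_\tau$ be the data mass outside this set of $x$, so that $m_\tau\to0$ as $\tau\to0$. On $\mathcal S$ we have $|D-D^*|_1\le2m_\tau$. By Cauchy–Schwarz, differences of discriminators in $\mathcal S$ satisfy $|h|_1\le\sqrt{m_\tau}\|h\|$. Lemma 5 therefore applies for small $\tau$. A run with $u_k\to0$ eventually stays in $\mathcal S$, so convergence has probability zero. ∎

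### A.4 Proof of Theorem 1

Write $D^*=D_{\theta^*}$.

**Part (a).** The function $D^*$ is optimal at every point of $\Theta^*$. By Lemma 2,

$$\|D_\theta-D^*\|^2\le C\,\Gamma(\theta,D^*)\le C\min\{1,\operatorname{dist}(\theta,\Theta^*)^2\}.$$

Taking $D=D_\theta$ in (1.2) proves the claim.

**Part (b).** The right side of (1.2) is at most $W(\theta)$, so $\theta^*$ is a local minimizer of $W$ and hence stationary. Suppose $A(\theta^*)$ has a unit eigenvector $v$ with eigenvalue $-\alpha<0$. For $\theta=\theta^*+tv$ with small $t>0$, choose $D^*+h$ attaining the supremum in (1.2) up to $t^3$. We have

$$\begin{aligned}V(\theta,D^*)&=W(\theta^*)-\alpha t^2/2+o(t^2),\\ V(\theta,h)&\le-\Gamma(\theta^*,D^*+h)+Ct|h|_1.\end{aligned}$$

It follows from (1.2) that

$$\frac\alpha4t^2+\Gamma(\theta^*,D^*+h)+\frac\lambda2\|h\|^2\le Ct|h|_1.$$

This gives $|h|_1\ge ct$ and $\|h\|_{1/2}\le C\|h\|\le Ct/\lambda$. With (A.3), it also gives $\int\operatorname{dist}(h,S_h)\le Ct|h|_1$. Lemma 3 at order $1/2$ now yields

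$$ct^2\le\frac{Ct^2}{\lambda^2\log(1/t)},$$

which is false for small $t$. ∎

### A.5 Proof of Theorem 2

**Identifying a limit.** Suppose $(\theta_k,D_k)\to(\theta_\infty,D_\infty)$. Then $\eta_k\to0$ by (A.7). Averaging (A.6) over $k$ gives $V(\theta_\infty,D-D_\infty)\le0$ for every smooth $D\in\mathcal D$. Such functions are uniformly dense in $\mathcal D$ by mollification, so $D_\infty=D_{\theta_\infty}$. The generator update then gives $\nabla W(\theta_\infty)=0$.

Fix $\theta^*$. Let $\mathcal S_\tau$ be the set of pairs $(\theta,D)$ such that $|\theta-\theta^*|\le\tau$, $|D-D_{\theta^*}|_1\le\tau$, and $D$ is $\tau$-optimal for $\theta$.

**Claim.** The supremum of $\varepsilon(D-D')$ over pairs in $\mathcal S_\tau$ tends to zero as $\tau\to0$.

For $1/2\le s\le1$, this follows from Lemma 4. Let $s>d/2$, and suppose the claim fails. Then there are $\tau_j\to0$ and differences $t_jh_j$ of discriminators in $\mathcal S_{\tau_j}$ with

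$$t_j>0,\qquad\int h_j=0,\qquad\|h_j\|=1,\qquad\inf_j|h_j|_1>0.$$

By compact embedding, a subsequence of $h_j$ converges uniformly to a continuous, nonconstant function $h$.

Let $\varphi$ be a smooth ramp. For $s>d/2$, composition with a smooth function preserves bounded subsets of $H^s$ [18, Section 2.8]. Thus (A.9) holds for the ramp $y\mapsto t_j\varphi(y/t_j)$. Dividing by $t_j$ and taking limits gives $V(\theta^*,\varphi(h))=0$. Uniform approximation extends this identity to all ramps, so $\int\operatorname{dist}(h,S_h)\,q_{\theta^*}=0$. The continuous function $h$ therefore takes finitely many values on the connected torus. It is constant, and this contradiction proves the claim.

**Conclusion.** For each $\theta^*$ with $A(\theta^*)\not\succeq0$, the claim provides $\tau>0$ such that Lemma 5 applies to $\mathcal S_\tau$. Consider the open set

$$\{\theta:|\theta-\theta^*|<\tau,\ |D_\theta-D_{\theta^*}|_1<\tau\}.$$

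A convergent run whose limit lies in this set eventually stays in $\mathcal S_\tau$, which has probability zero. By the Lindelöf property, countably many of these sets cover $\{\theta:A(\theta)\not\succeq0\}$. ∎

### A.6 Proof of Proposition 2

Let $\theta$ be stationary, and let $A_{uu}$ be the block of $A(\theta)$ belonging to the bias.

**Part (a).** The heat equation gives $\partial_\sigma V=\sigma\operatorname{tr}A_{uu}$, so this trace is zero. If $A\succeq0$, the corresponding diagonal entries vanish, and hence so do their rows.

**Part (b).** Lift $D=D_\theta$ to $\mathbb R^d$, and let $Y$ be the output before reduction modulo $1$. Then $Y$ is an $L'\sigma$-Lipschitz function of $(Z,Z')$, where $L'=\sqrt{1+L^2}$. By Step 2 of Lemma 2, $D$ is a locally finite maximum of cones. Thus $|\nabla D|=1$ almost everywhere, while stationarity gives $\mathbb E\nabla D(Y)=0$.

Since $d\ge2$, almost every $y$ has a unique active cone. Let $i(y)$ be its data index, and let $\ell(y)$ be the distance to its apex. An optimal coupling is supported on pairs with $D(x)-D(y)=\rho(x,y)$, so $\mathbb P(i(Y)=i)=w_i$.

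Away from the data, the distributional Hessian of $D$ is the Hessian of the active cone plus a positive semidefinite measure. Hence $\nabla^2D\succeq-I/\ell$ there. The inequality extends across the data points, because $\nabla D$ is bounded, $1/\ell$ is locally integrable, and a cutoff at radius $r$ has gradient of $L^1$ norm $O(r^{d-1})$.

Let $D^\epsilon$ and $k^\epsilon$ be mollifications of $D$ and $1/\ell$. Since $\nabla^2D^\epsilon+k^\epsilon I\succeq0$, the Frobenius norm satisfies

$$\|\nabla^2D^\epsilon\|_F\le\operatorname{tr}\nabla^2D^\epsilon+2dk^\epsilon.$$

The Maurey–Pisier inequality [19] gives $\mathbb E|H-\mathbb EH|\le\frac\pi2\mathbb E\|\nabla H\|_F$ for a Lipschitz vector function $H$ of a standard Gaussian vector. Apply it to $H=\nabla D^\epsilon(Y)$ and let $\epsilon\to0$. By (A.1), $\mathbb E\operatorname{tr}\nabla^2D^\epsilon(Y)\to-\operatorname{tr}A_{uu}$. We obtain

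$$1\le\frac\pi2L'\sigma\big(-\operatorname{tr}A_{uu}+2d\,\mathbb E[1/\ell(Y)]\big).$$

So $\operatorname{tr}A_{uu}<0$ whenever $\pi dL'\sigma\,\mathbb E[1/\ell(Y)]<1$.

To check this condition, choose $r>0$ with $4r<\min_{i\ne j}\rho(x_i,x_j)$, and let $B_i=\{i(Y)=i,\ \ell(Y)<r\}$. At most one data point lies within $2r$ of $\mathbb EY$ modulo $1$. For that point, $\mathbb P(B_i)\le w_i$. For every other point, the Gaussian Poincaré inequality and Chebyshev's inequality give $\mathbb P(B_i)\le dL'^2\sigma^2/r^2$.

For $\sigma\le1$ we have $q_\theta\le C_d\sigma^{-d}$. Splitting at distance $\sigma$ shows that $1/\rho(Y,x_i)$ has $L^{3/2}$ norm at most $C_d/\sigma$. Hölder's inequality then gives

$$\sigma\,\mathbb E[1/\ell(Y)]\le\frac\sigma r+C_d\Big(\max_iw_i^{1/3}+n\big(dL'^2\sigma^2/r^2\big)^{1/3}\Big).$$

Choosing first $w_0$ and then $\sigma_0$ small enough completes the proof. ∎

### A.7 Proof of Theorem 3

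Set

$$a_k^2=\Gamma(\theta_k,D_k),\quad b_k^2=\Gamma(\theta_k,D_{k+1}),\quad g_k=|\nabla W(\theta_k)|,\quad\Delta_k=|\theta_{k+1}-\theta_k|.$$

By (A.7) and (A.5),

$$b_k^2+\eta_k^2/\lambda\le a_k^2,\qquad a_{k+1}\le b_k+C\Delta_k.\tag{A.10}$$

By (A.1) and (A.4), the gradient used in (1.3) is within $Cb_k$ of $\nabla W(\theta_k)$. In particular,

$$\Delta_k\le\gamma(g_k+Cb_k)+\bar\xi_k.\tag{A.11}$$

Let $\mathcal L_k=W(\theta_k)+a_k^2$, which lies in $[0,C]$. For small $\gamma$, the Lipschitz continuity of $\nabla W$, the two preceding displays, and Young's inequality give

$$\mathcal L_{k+1}\le\mathcal L_k-\frac\gamma2g_k^2+C\gamma b_k^2-(a_k^2-b_k^2)+C\bar\xi_k.$$

Since $D_{k+1}$ is $\eta_k$-optimal, $b_k^2\le\eta_k\|D_{\theta_k}-D_{k+1}\|$. With (A.4), this gives $\eta_k^2\ge cb_k^2\chi(b_k)$. For $\gamma\le1/2$, (A.10) now implies

$$a_k^2-b_k^2\ge\gamma(a_k^2-b_k^2)+c\gamma b_k^2\chi(b_k)/\kappa.$$

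Therefore

$$\mathcal L_{k+1}\le\mathcal L_k-\frac\gamma2(g_k^2+a_k^2)+\gamma b_k^2\big(C-c\chi(b_k)/\kappa\big)+C\bar\xi_k.$$

The third term is positive only if $\chi(b_k)\le C_1\kappa$, for a constant $C_1$. Assume $C_1\kappa\le1/2$. This condition is then impossible for $s<1/2$, and it implies $b_k\le2F_s(C_1\kappa)$ for $s\ge1/2$. In all cases,

$$\mathcal L_{k+1}\le\mathcal L_k-\frac\gamma2(g_k^2+a_k^2)+C\gamma F_s(C_1\kappa)^2+C\bar\xi_k.\tag{A.12}$$

Summing over $k$ proves the theorem. ∎

### A.8 Proof of Theorem 4 & Remark 1

We keep the notation of Appendix A.7 and write $D^*=D_{\theta^*}$.

**Proof of the upper bound.** On a ball of some radius $r_0$ around $\theta^*$, nondegeneracy gives

$$\frac m2|\theta-\theta^*|^2\le W(\theta)-W(\theta^*)\le C|\nabla W(\theta)|^2.$$

Let $\Psi_k=\mathcal L_k-W(\theta^*)$. While $\theta_k$ is in this ball, (A.12) yields

$$\Psi_{k+1}\le(1-c\gamma)\Psi_k+C\gamma F_s(C_1\kappa)^2+C\bar\xi_k.$$

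The smallness assumptions ensure that $|\theta_0-\theta^*|<r_0/2$, that every step has length at most $r_0/2$, and that

$$\Psi_0+CF_s(C_1\kappa)^2+C\sum_k\bar\xi_k<mr_0^2/8.$$

By induction, $|\theta_k-\theta^*|<r_0/2$ for all $k$. The recursion then gives $\limsup_k\Psi_k\le CF_s(C_1\kappa)^2$, which proves part (a).

**Proof of the lower bound.** We may assume $s\ge1/2$. Fix $r\in(0,1]$ and put $R^2=r^2+\kappa\omega(r)$. Consider a run with $|\theta_k-\theta^*|\le r$ for all large $k$. We show that, for small enough $r$, this run eventually stays in a set covered by Lemma 5.

All statements below concern large $k$, so that also $\bar\xi_k\le\gamma r$. A *window* means $M=\lceil1/\gamma\rceil$ consecutive indices. Note that $1\le\gamma M\le2$.

**Step 1: the optimality gap is small.** Let $t_k^2=\Gamma(\theta^*,D_k)$ and $N_k=\|D_k-D^*\|^2$. By (A.1) and (A.4),

$$V(\theta_k,D^*-D_{k+1})\ge t_{k+1}^2-Crt_{k+1}.$$

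So (A.6) gives

$$\lambda(N_{k+1}-N_k)\le C_2r^2-t_{k+1}^2.\tag{A.13}$$

By (A.4), there is $C_3$ such that $N_{k+1}>C_3\omega(r)$ implies $t_{k+1}^2\ge2C_2r^2$. In that case $N_{k+1}\le N_k-C_2r^2/\lambda$. Thus $N_k$ eventually enters $[0,C_3\omega(r)]$ and never leaves it.

Summing (A.13) over a window shows that the window contains an index $j$ with $t_j\le CR$. By (A.5), also $a_j\le CR$. Since $g_k\le Cr$, (A.10) and (A.11) give

$$a_{k+1}+r\le(1+C\gamma)(a_k+r).$$

Every large $k$ comes at most $M$ steps after such an index $j$. Hence

$$a_k\le CR,\qquad\Delta_k\le C\gamma R,\qquad|D_{k+1}-D^*|_1\le CR.\tag{A.14}$$

**Step 2: the discriminator is slow once in each window.** By (A.10) and (A.14),

$$\eta_k^2/\lambda\le a_k^2-a_{k+1}^2+C\gamma R^2.$$

The sum of $\eta_k^2$ over a window is therefore at most $C\lambda R^2$. Each window thus contains an index $j$ with $\eta_j\le C\sqrt\kappa R$.

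**Step 3: the discriminator stays slow.** Let $\varepsilon_k=\varepsilon(D_{k+2}-D_{k+1})$. Applying (A.8) to consecutive steps gives

$$\eta_{k+1}\le\eta_k+C\Delta_k\varepsilon_k.\tag{A.15}$$

If $\varepsilon_k>0$, apply Lemma 4 with $\eta$ equal to the right side of (A.15). This yields

$$\varepsilon_k^2\le C_4\,\chi(\eta_k/\varepsilon_k+R),\tag{A.16}$$

where we take $C_4\ge1$ to be at least the constant in Lemma 4.

Let $\delta$ be given by Lemma 5 with $\bar\gamma=1$, and set

$$\varepsilon_*=\delta\sqrt\kappa,\qquad\tau=F_s(\varepsilon_*^2/C_4).$$

Then $\tau\le1$ and $C_4\chi(\tau)\le\varepsilon_*^2$. Suppose that

$$R\le c_1\delta\tau\tag{A.17}$$

for a sufficiently small constant $c_1$.

Whenever $\eta_k\le\varepsilon_*\tau/2$, (A.16) forces $\varepsilon_k\le\varepsilon_*$. Then (A.15) gives $\eta_{k+1}\le\eta_k+C\gamma\sqrt\kappa R$. Starting at an index from Step 2, induction over the next $M$ steps gives

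$$\eta_k\le C\sqrt\kappa R\le\varepsilon_*\tau/2.$$

This bound therefore holds for all large $k$.

**Step 4: conclusion.** The pairs $(\theta_k,D_{k+1})$ eventually stay in the deterministic set

$$\mathcal S=\big\{(\theta,D):|\theta-\theta^*|\le r,\ |D-D^*|_1\le\delta,\ D\text{ is }(\varepsilon_*\tau/2)\text{-optimal for }\theta\big\}.$$

By (A.17), $r\le\delta$ and $2r\le\tau/2$. Lemma 4 then shows that $\varepsilon(D-D')\le\varepsilon_*$ throughout $\mathcal S$. By Lemma 5, such runs have probability zero.

It remains to verify (A.17) for $r=F_s(c\kappa)$. If $s>1/2$, then

$$\frac{R^2}{\tau^2}=\Big(c^{\frac2{2s-1}}+c^{\frac{3-2s}{2s-1}}\Big)\Big(\frac{C_4}{\delta^2}\Big)^{\frac2{2s-1}}.$$

If $s=1/2$, then $R^2\le Cr$, and so

$$\frac{R^2}{\tau^2}\le C\exp\Big(-\frac1\kappa\Big(\frac1c-\frac{2C_4}{\delta^2}\Big)\Big).$$

Both expressions tend to zero as $c\to0$, uniformly in $\kappa\le1$. This proves part (b). ∎

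**Proof of Remark 1.** For small $\theta$, choose $z=z(\theta)$ so that $[\frac14+z,\frac34-z]$ has $q_\theta$-mass $\frac12$. Let $D$ have slopes $-1,+1,-1,+1$ on the four intervals cut out by $0,\ \frac14+z,\ \frac12,\ \frac34-z,\ 1$. Transporting the chosen interval to $\frac12$ and its complement to $0$ costs exactly $V(\theta,D)$. Hence $D=D_\theta$.

We have $q(\frac14)=\frac85$, $q(\frac34)=\frac35$ and $q(0)=q(\frac12)=\frac9{10}$. Also $z(0)=0$, and implicit differentiation gives

$$z'(0)=\frac{q(\frac14)-q(\frac34)}{q(\frac14)+q(\frac34)}=\frac5{11}.$$

Now $W'(\theta)=-\int D_\theta'q_\theta$, which vanishes at $\theta=0$ because $q(y)=q(\frac12-y)$. Differentiating first with $z$ fixed, and then including the change in $z$, gives

$$\begin{aligned}A(0)&=-2\big[q(\tfrac14)+q(\tfrac34)-q(0)-q(\tfrac12)\big]=-\tfrac45,\\ W''(0)&=A(0)+2\big[q(\tfrac14)-q(\tfrac34)\big]z'(0)=\tfrac6{55}.\end{aligned}$$

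∎
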